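# Euler Characteristic Surfaces with a Gaussian Density Filter Determine Typical Samples from Any Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks how much is lost when a point cloud is replaced by its exact Euler characteristic profile. We consider the Čech or alpha filtration coupled with Gaussian kernel density estimators of deterministic bandwidths. For $n$ independent points drawn from any density on $\mathbb R^d$, $d\ge2$, the two-parameter profile determines the sample up to isometry among all finite subsets of $\mathbb R^d$, with probability tending to one exponentially fast. One parameter behaves differently: with the same probability, the Euler curve does not determine the persistence diagrams, and the diagrams do not determine the sample. Without a sampling model, $d$ parameters determine almost every cloud of at least $d+2$ points, and this number is optimal for the Čech version when $n$ is large. For almost every cloud covered by these results, $dn-\binom{d+1}2+1$ generic values of a hybrid transform of exponential type already suffice among $n$-point clouds. The proofs combine functional transcendence, matroid intersection and rigidity theory.

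## 1. Introduction

The Euler characteristic curve of a filtration is cheaper than its persistence diagrams, and it is also coarser. It merges homological degrees and forgets how births are paired with deaths. Its multi-parameter version, the Euler characteristic profile (Beltramo et al., 2022; Dłotko and Gurnari, 2023), is an equally drastic simplification of a persistence module.

Nevertheless, Hacquard and Lebovici (2024) found that profiles and their hybrid transforms (Lebovici, 2024) compete with the best methods based on diagrams. In their orbit classification experiment, adding a kernel density estimator as a second parameter takes the Euler descriptor from below these methods to their level. They also observed that hybrid transforms remain accurate at very low resolution. This leaves a basic question: *what does the density-filtered Euler profile actually lose?* We show that for a typical sample it loses nothing.

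Known inverse theorems for the Euler characteristic use many filtrations of the same object. Curry et al. (2022) use height functions in many directions, and Solomon et al. (2022) use many labelled subsets. For the Čech filtration of a sample from a bounded density, the limiting mean Euler curve retains exactly the distribution of the density values (Fleckenstein and Hellmer, 2024).

The closest work is that of Beers et al. (2024), who relate the fibres of one-parameter persistence to rigidity theory. They prove that a generic cloud is *locally* determined by its Čech diagrams exactly when a framework of circumradii is rigid. For Vietoris–Rips diagrams, they obtain global identifiability when an associated graph is globally rigid. That result builds on reconstruction from unlabelled distances (Boutin and Kemper, 2004; Gortler et al., 2019). We borrow their framework of circumradii. For a large random sample this framework is typically not rigid, and our task is to prove global uniqueness although it can have many degrees of freedom.

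**Contributions and outline.** Section 2 defines the descriptors. All density estimators are Gaussian, and all descriptors are known exactly.

- For a large sample from any density, the two-parameter profile determines the sample with high probability. It therefore determines its persistence modules too. With one parameter, the Euler curve, the diagrams and the sample carry strictly increasing information (Theorem 8).
- This follows from a deterministic criterion (Theorem 3). The criterion also shows that $d$ parameters determine almost every cloud of $n\ge d+2$ points in $\mathbb R^d$ (Corollary 4). With fewer parameters and $n$ large, even the full density-Čech persistence modules fail on a set of positive measure (Proposition 5).
- For almost every cloud satisfying the criterion, hybrid transforms compress without loss to within one number of the optimum (Theorem 6). The density-Čech profile of such a cloud also satisfies an inverse Lipschitz inequality, with a constant depending on the cloud (Theorem 7).

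All proofs are in Section 6.

## 2. Topological descriptors

We use the following conventions.

1. We fix $d\ge2$. A *cloud* is a tuple $X=(x_1,\dots,x_n)$ of distinct points of $\mathbb R^d$. Two clouds are *congruent* if an isometry maps one onto the other as sets.
2. A descriptor *determines* $X$ if every cloud in $\mathbb R^d$ with the same descriptor is congruent to $X$. No genericity is required of the competing cloud.
3. We write $E$ for the set of pairs in $[n]=\{1,\dots,n\}$ and $u_{ij}=|x_i-x_j|^2$. For $n\ge d+1$, the vectors $u=(u_e)_{e\in E}$ form a set of dimension
$$N=dn-\tbinom{d+1}{2}.$$
4. The norm of $L^1([-M,M]^m)$ is denoted by $\|\cdot\|_{1,M}$.

### 2.1 Density filtrations

Fix distinct numbers $a_1,\dots,a_k>0$, the inverse squared bandwidths. Put
$$\hat p_l(x)=\frac1n\sum_{j=1}^n e^{-a_l|x-x_j|^2},\qquad f_l=\exp(-\hat p_l^{\,2})\in(0,1),\qquad f=(f_1,\dots,f_k).$$
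The decreasing reparametrization is the one that Hacquard and Lebovici use for hybrid transforms. Its form and the normalization of $\hat p_l$ do not affect what the profile determines.

The *density-Čech filtration* has $m=k+1$ parameters. A nonempty subset $\sigma$ of $X$ enters at
$$t(\sigma)=\big(r(\sigma),\ \max_\sigma f_1,\ \dots,\ \max_\sigma f_k\big),$$
where $r(\sigma)$ is the radius of its smallest enclosing ball. The *density-alpha filtration* uses the simplices and radii of the alpha filtration instead. Unless stated otherwise, our results hold for both.

The *Euler characteristic profile* and its *hybrid transform* are
$$\chi_X(t)=\sum_\sigma(-1)^{\dim\sigma}\mathbf 1_{\{t\ge t(\sigma)\}},\qquad \psi_X(\xi)=-\sum_\sigma(-1)^{\dim\sigma}\,\bar\kappa\big(\xi\cdot t(\sigma)\big),\tag{2.1}$$
for $t\in\mathbb R^m$ and $\xi\in(0,\infty)^m$. We take primitive kernels $\bar\kappa(s)=s^qe^{-s^p}$ with $p>0$ and $q\ge0$. For $k=1$ the profile is called the *Euler surface*.

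Two restrictions of the profile will be called its *faces*. They are the same for both filtrations.

- The function $r\mapsto\chi_X(r,1,\dots,1)$ is the Euler curve of the Čech filtration.
- The function $t\mapsto\chi_X(0,t)=\#\{i:f(x_i)\le t\}$ encodes $n$ and the multiset $\{f(x_i)\}_i$.

### 2.2 Critical simplices

If the points indexed by $\sigma$ are affinely independent, let $R_\sigma$ be their circumradius within their affine hull. By the Cayley–Menger formula, $R_\sigma^2$ is a rational function of $u$ whose denominator does not vanish on affinely independent sets.

A cloud is *regular* if any $d+1$ or fewer of its points are affinely independent and the radii $R_\sigma$, for $2\le|\sigma|\le d+1$, are pairwise distinct. These radii are distinct functions, since $R_\sigma$ depends on exactly the points of $\sigma$. Regular clouds therefore form an open semialgebraic set of full measure.

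For $c\in\mathbb R^d$, let $\sigma(c)$ be the set of points of $X$ nearest to $c$. The point $c$ is *critical* if it lies in the convex hull of $\sigma(c)$. It is then the centre of the smallest ball enclosing $\sigma(c)$, so there are finitely many critical points. A critical point is *nondegenerate* if $\sigma(c)$ is affinely independent and $c$ lies in the relative interior of its hull. In that case we call $\sigma(c)$ a *critical simplex*.

The next lemma is standard; compare Bauer and Edelsbrunner (2017).

**Lemma 1.**

(i) *For any cloud, each positive jump location of the Euler curve is the circumradius of an affinely independent subset.*

(ii) *If all critical points are nondegenerate, the Euler curve is $r\mapsto\sum_{\sigma\text{ critical}}(-1)^{\dim\sigma}\mathbf 1_{\{r\ge R_\sigma\}}$.*

(iii) *All critical points of a regular cloud are nondegenerate, and nearby clouds have the same critical simplices.*

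(iv) *The edges of a minimum spanning tree are critical.*

**Definition 2.** For a family $\Sigma$ of subsets of $[n]$ with between $2$ and $d+1$ elements, set
$$\operatorname{flex}(\Sigma)=N-\operatorname{trdeg}_{\mathbb R}\mathbb R(R_\sigma^2:\sigma\in\Sigma).$$
The transcendence degree equals the generic rank of the Jacobian of these radii. For a regular cloud, $\operatorname{flex}(X)$ is the flex of its family of critical simplices of positive dimension.

Thus $\operatorname{flex}(X)$ counts the degrees of freedom that the Euler curve generically leaves. The rigid case of Beers et al. (2024) is $\operatorname{flex}(X)=0$.

## 3. Injectivity properties

The density face supplies $kn$ numbers, so it can remove at most $kn$ degrees of freedom. Our criterion reaches this bound up to a constant independent of $n$, and its conclusion is global.

**Theorem 3.** *Let $n\ge d+2$ and $1\le k\le d-1$, and fix distinct $a_1,\dots,a_k>0$. There is a closed null set $\mathcal Z\subset(\mathbb R^d)^n$ such that every regular cloud $X\notin\mathcal Z$ with*
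$$\operatorname{flex}(X)<k(n-d+k)\tag{3.1}$$
*is determined by the two faces of $\chi_X$.*

We denote by $\mathcal G$ the open set of regular clouds outside $\mathcal Z$ that satisfy (3.1).

A dimension count cannot prove this theorem. The equations might be dependent, and they might have distant solutions. Moreover, the Euler curve does not say which simplex produced a given radius.

**Corollary 4.** *Let $n\ge d+2$ and $k=d-1$. Then $\mathcal G$ has full measure, so the $d$-parameter profile determines almost every cloud. In particular, the Euler surface determines almost every planar cloud of at least four points.*

Computing homology does not reduce the number of parameters needed.

**Proposition 5.** *Let $0\le k\le d-2$ and $n\ge\binom{d+1}2$. There is a nonempty open set of clouds, almost each of which has the same density-Čech persistence modules, in all degrees, as some non-congruent cloud.*

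We next count how many values of a hybrid transform are needed.

**Theorem 6.** *In the setting of Theorem 3, consider the descriptor $(\psi_X(\xi_1),\dots,\psi_X(\xi_s))$, and compare $X$ only with $n$-point clouds.*

(i) *If $s=N+1$, then for almost every $(\xi_1,\dots,\xi_s)$ it determines almost every $X\in\mathcal G$.*

(ii) *If $s=2N+1$, then for almost every $(\xi_1,\dots,\xi_s)$ it determines every $X\in\mathcal G$.*

(iii) *If $s<N$, then for every $(\xi_1,\dots,\xi_s)$ the clouds it determines form a null set.*

## 4. Stability properties

The stability results of Hacquard and Lebovici bound the change in a profile by the change in its input. On $\mathcal G$ there is an inequality in the other direction. For $n$-point clouds, put
$$\Delta(X,Y)=\min_{\pi\in S_n}\max_{i,j}\big|\,|x_i-x_j|-|y_{\pi(i)}-y_{\pi(j)}|\,\big|.$$

**Theorem 7.** *Consider the density-Čech filtration in the setting of Theorem 3. For almost every $X\in\mathcal G$ and every $M\ge\max(2,\operatorname{diam}X)$, there is a constant $C$, depending on $X$, $M$ and the bandwidths, such that*
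$$\Delta(X,Y)\le C\,\|\chi_X-\chi_Y\|_{1,M}$$
*for every $n$-point cloud $Y$ of diameter at most $M$.*

## 5. Statistical properties

The clouds of Proposition 5 are nearly collinear and have very few critical simplices. Random samples have many more. For them, one density estimator is enough in every dimension.

**Theorem 8.** *Let $X_n$ consist of $n$ independent points drawn from any probability density $g$ on $\mathbb R^d$, $d\ge2$. Let $k=1$, and let $a_1>0$ be deterministic, possibly depending on $n$. There are $c=c(d)>0$ and $n_0=n_0(g)$ such that, for $n\ge n_0$, the following hold with probability at least $1-e^{-cn}$.*

(i) *The Čech Euler curve of $X_n$ is shared by a cloud with a different degree-zero persistence diagram.*

(ii) *The Čech persistence diagrams of $X_n$, in all degrees, are shared by a non-congruent cloud.*

(iii) *We have $X_n\in\mathcal G$. In particular, the Euler surface determines $X_n$.*

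**Take-home message.** For such samples, passing from homology to the Euler characteristic loses information with one parameter and loses none with two. The Euler surface is strictly more informative than all the Čech diagrams together.

These are statements about information. They give neither an efficient reconstruction algorithm nor a bound on the constant of Theorem 7. They do not cover data-dependent bandwidths or noiseless samples from a lower-dimensional submanifold.

## 6. Proofs

### 6.1 Proof of Lemma 1

Group the nonempty subsets of $X$ according to their smallest enclosing ball. By Carathéodory's theorem, the centre $c$ of such a ball lies in the relative interior of the hull of an affinely independent set $\tau$ of boundary points. The radius is then $R_\tau$, which gives (i).

If the open ball contains a point of $X$, adding or removing that point is a sign-reversing involution of the group. Otherwise $c$ is critical, and the group consists of the subsets of $\sigma(c)$ whose hull contains $c$. When $c$ is nondegenerate, the only such subset is $\sigma(c)$. This gives (ii).

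Let $X$ be regular and $c$ critical, and suppose that $y\in\sigma(c)\setminus\tau$. If $|\tau|\le d$, add $y$ to $\tau$. If $|\tau|=d+1$, exchange it for a vertex of $\tau$. In both cases the circumradius is unchanged, contradicting regularity. So $c$ is nondegenerate.

The rest of (iii) follows from an observation that we will use again.

**(P)** A critical simplex stays critical under small perturbations. Conversely, suppose that $X_j\to X$ and that $c_j$ is critical for $X_j$, with nearest points indexed by a fixed set $\sigma$. Any limit $c$ of the $c_j$ is critical for $X$ and lies in the hull of $\sigma\subseteq\sigma(c)$. If $c$ is nondegenerate, then $\sigma=\sigma(c)$.

Finally, if the closed ball with diameter $xy$ contains a third point $z$, then $xz$ and $zy$ are both shorter than $xy$. So $xy$ lies in no minimum spanning tree, which gives (iv). ∎

### 6.2 Proofs of injectivity results

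We use three published tools.

**Ax's theorem** (Ax, 1971, Theorem 3). Let $g_1,\dots,g_L$ be real analytic functions on a connected open set, linearly independent over $\mathbb Q$ modulo constants. Then
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(g_1,\dots,g_L,e^{g_1},\dots,e^{g_L})\ge L+\operatorname{rank}(\partial_ig_j),$$
where the rank is the generic rank of the Jacobian.

**Matroid intersection** (Edmonds, 1970). For two matroids on a finite set $\Omega$, the largest common independent set has size $\min_{S\subseteq\Omega}\big(\operatorname{rk}_1S+\operatorname{rk}_2(\Omega\setminus S)\big)$.

**O-minimality.** The real field with exponentiation is o-minimal (Wilkie, 1996). "Definable" refers to this structure, with real parameters. We use definable choice, the fibre dimension formula, and the fact that a definable set with empty interior has null closure (van den Dries, 1998). A definable map on an open set is analytic outside a closed null set (van den Dries and Miller, 1994).

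We also need an elementary fact.

**(E)** Exponentials of distinct real polynomials vanishing at $0$ are linearly independent over $\mathbb R$ on every nonempty open set.

To see this, extend a linear relation analytically, restrict it to a generic line through $0$, and compare growth rates. Note also that $1$ and the polynomials $u_e$ are linearly independent, since $x_i\cdot x_j$ occurs only in $u_{ij}$.

#### 6.2.1 Two lemmas on graphs

**Lemma 9.** *Let $\Gamma\subseteq E$. If the vertices can be ordered so that each has at most $d$ earlier neighbours in $\Gamma$, then $\operatorname{flex}(\Gamma)=N-|\Gamma|$.*

*Proof.* Group the edges by their later endpoint. The Jacobian of $(u_e)_{e\in\Gamma}$ is block triangular. The diagonal block at $i$ consists of at most $d$ vectors $2(x_i-x_j)$, which are independent in general position. ∎

For $\mathcal A\subseteq E$, let $b(\mathcal A)$ be the number of bipartite components of the graph $([n],\mathcal A)$, counting isolated vertices. The unsigned vertex–edge incidence matrix of $\mathcal A$ has rank $n-b(\mathcal A)$. Indeed, the equations $\lambda_i+\lambda_j=0$, $ij\in\mathcal A$, have one free parameter per bipartite component.

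**Lemma 10.** *Let $n\ge d+2$ and $1\le k\le d-1$. If $\mathcal A\neq\varnothing$ and $b=b(\mathcal A)\ge d-k+1$, then*
$$\operatorname{flex}(E\setminus\mathcal A)<k(n-b).$$

*Proof.* Choose a root in each bipartite component, and order the roots first. In $E\setminus\mathcal A$, the roots form a clique and every other vertex is adjacent to at least $b-1$ roots. Since $\mathcal A$ is nonempty, $b<n$.

Suppose that $b\ge d+1$. We can then join the $i$-th vertex to $\min(i-1,d)$ earlier ones within $E\setminus\mathcal A$. This gives $N$ edges, so the flex is zero by Lemma 9.

Suppose that $b\le d$. Take the clique on the roots, together with $b-1$ edges from each other vertex to the roots. By Lemma 9,
$$\operatorname{flex}(E\setminus\mathcal A)\le N-\tbinom b2-(b-1)(n-b)=(d-b+1)(n-b)-\tbinom{d-b+1}2 .$$
Since $d-b+1\le k$, this proves the lemma unless $b=d$ and $k=1$.

In that case one more edge is enough, and each non-root has room for one more earlier neighbour. If some non-root is adjacent in $E\setminus\mathcal A$ to all roots, use its remaining edge to a root. Otherwise every non-root is adjacent in $\mathcal A$ to a root. Then no two non-roots are adjacent in $\mathcal A$, because they would form a triangle in a bipartite component. There are at least two non-roots, and we add the edge between two of them. ∎

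#### 6.2.2 Analytic families of competitors

The next proposition is the core of the argument.

**Proposition 11.** *Let $n\ge d+2$ and $1\le k\le d-1$. Let $U\subset(\mathbb R^d)^n$ be an open ball and let $Y:U\to(\mathbb R^d)^n$ be analytic. Regard $u_{ij}$ and $v_{ij}=|y_i-y_j|^2$ as functions on $U$. Assume that*
$$\sum_{e\ni i}e^{-a_lu_e}=\sum_{e\ni i}e^{-a_lv_e}\qquad(i\in[n],\ l\in[k])\tag{6.1}$$
*and that*
$$\delta:=\operatorname{trdeg}\big(\mathbb R(u,v)/\mathbb R(v)\big)<k(n-d+k).$$
*Then $v=u$.*

*Proof.* Consider the real vector space
$$V=\operatorname{span}_{\mathbb R}(1,u,v)\,/\,\operatorname{span}_{\mathbb R}(1,v).$$
It is spanned by the classes $\bar u_e$. The first four steps show that $V=0$.

*Step 1: a rank bound.* Let $\Lambda$ be the additive group generated by all the functions $-a_lu_e$ and $-a_lv_e$, taken modulo constant functions. It is finitely generated and torsion-free. Choose integer combinations $g_1,\dots,g_L$ of the generators that represent a basis. The field $\mathbb F=\mathbb R(e^{g_1},\dots,e^{g_L})$ contains every term of (6.1).

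The $v_e$ satisfy all polynomial relations among the $u_e$, so $\operatorname{trdeg}_{\mathbb R}\mathbb R(v)\le N$. Hence
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(g_1,\dots,g_L)\le\operatorname{trdeg}_{\mathbb R}\mathbb R(u,v)\le N+\delta.$$
Each $u_e$ is an affine function of the $g_j$, so their Jacobian has rank at least $N$. Ax's theorem now gives $\operatorname{trdeg}_{\mathbb R}\mathbb F\ge L-\delta$.

An $\mathbb R$-derivation $D$ of $\mathbb F$ defines a linear form on the $L$-dimensional space $\mathbb F\otimes_{\mathbb Z}\Lambda$, by $\gamma\mapsto D(e^\gamma)/e^\gamma$. This form determines $D$. The forms so obtained therefore make up a space of dimension $\operatorname{trdeg}_{\mathbb R}\mathbb F\ge L-\delta$. Applying $D$ to (6.1) shows that they annihilate the vectors
$$\sum_{e\ni i}\Big(e^{-a_lu_e}\otimes(-a_lu_e)-e^{-a_lv_e}\otimes(-a_lv_e)\Big).$$
These vectors thus span a space of dimension at most $\delta$. Apply the natural homomorphism $\Lambda\to V$ and divide by $-a_l$. The vectors
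$$\ell_{i,l}=\sum_{e\ni i}e^{-a_lu_e}\otimes\bar u_e\ \in\ \mathbb F\otimes_{\mathbb R}V\tag{6.2}$$
then span a space of dimension at most $\delta$.

*Step 2: a combinatorial bound.* Put $\Omega=E\times[k]$ and fix a basis of $V$. The matrix with rows $\ell_{i,l}$ factors as
$$\mathsf B\cdot\operatorname{diag}\big(e^{-a_lu_e}\big)_{(e,l)\in\Omega}\cdot\mathsf U .$$
Here $\mathsf B$ is block diagonal, with $k$ copies of the unsigned incidence matrix of the complete graph. The row $(e,l)$ of $\mathsf U$ is $\bar u_e$. Both matrices have constant real entries.

Suppose that $J\subseteq\Omega$ indexes independent columns of $\mathsf B$ and independent rows of $\mathsf U$. Choose $I,I'$ with $\det\mathsf B_{I,J}\det\mathsf U_{J,I'}\ne0$. By the Cauchy–Binet formula, the $(I,I')$ minor of the product is
$$\sum_{|J'|=|J|}\det\mathsf B_{I,J'}\,\det\mathsf U_{J',I'}\,\exp\Big(-\sum_{(e,l)\in J'}a_lu_e\Big).$$
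A set $J'$ with nonzero coefficient uses each edge at most once, since otherwise $\mathsf U_{J',I'}$ has two equal rows. The $a_l$ are distinct and nonzero, so different such sets have different exponents. By (E), the minor is nonzero. Step 1 gives $|J|\le\delta$.

By matroid intersection, there is $S\subseteq\Omega$ with $\operatorname{rk}_{\mathsf B}S+\operatorname{rk}_{\mathsf U}(\Omega\setminus S)\le\delta$. Put
$$\mathcal A=\{e:(e,l)\in S\text{ for all }l\},\qquad \rho=\dim\operatorname{span}(\bar u_e:e\notin\mathcal A).$$
The first rank is at least $k(n-b(\mathcal A))$, and the second equals $\rho$. Hence
$$k\big(n-b(\mathcal A)\big)+\rho\le\delta.\tag{6.3}$$

*Step 3: $\mathcal A$ is empty.* Adjoining the $u_e$ with $e\notin\mathcal A$ to $\mathbb R(v)$ raises the transcendence degree by at most $\rho$. Adjoining the remaining $u_e$ raises it by at most $\operatorname{flex}(E\setminus\mathcal A)$. So $\delta\le\rho+\operatorname{flex}(E\setminus\mathcal A)$, and (6.3) gives
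$$k\big(n-b(\mathcal A)\big)\le\operatorname{flex}(E\setminus\mathcal A).$$
On the other hand, (6.3) and the assumption on $\delta$ give $b(\mathcal A)>d-k$. Lemma 10 forces $\mathcal A=\varnothing$. Now (6.3) reads $\dim V\le\delta$.

*Step 4: $V=0$.* Define a subspace $P\subseteq\mathbb R^E$ by
$$P^\perp=\Big\{\alpha\in\mathbb R^E:\sum_e\alpha_e\bar u_e=0\Big\}.$$
Then $\dim P=\dim V\le\delta$.

For any tuple $X\in(\mathbb R^d)^n$, let $T_X\subseteq\mathbb R^E$ be the image of the differential of $u$ at $X$. If $X$ affinely spans $\mathbb R^d$, the kernel of this differential consists of the infinitesimal isometries. This holds even when $X$ has repeated points. Thus $T_X$ has dimension $N$ and varies continuously over all spanning tuples.

The polynomials $\alpha\cdot u$, for $\alpha\in P^\perp$, belong to both $\mathbb R(u)$ and $\mathbb R(v)$. Their Jacobian at a spanning tuple $X$ has rank $N-\dim(P\cap T_X)$. For generic $X$ this rank is their transcendence degree, so
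$$\dim P\le\delta\le\dim(P\cap T_X).$$
Hence $P\subseteq T_X$ outside a proper algebraic set, and by continuity for every spanning tuple.

Given a pair $ij$, choose a spanning tuple with $x_i=x_j$. This is possible because $n\ge d+2$. At this tuple $du_{ij}=0$, so every vector of $P$ has zero $ij$-coordinate. Therefore $P=0$ and $V=0$.

*Step 5: conclusion.* We now have $\operatorname{span}(1,u)\subseteq\operatorname{span}(1,v)$. The first space has dimension $|E|+1$, so the two are equal. Each $v_e$ is thus a constant plus a linear combination of the $u_{e'}$.

Fix $i$ and apply (E) to (6.1) with $l=1$. Each of the $n-1$ distinct polynomials $u_e$, $e\ni i$, must agree up to a constant with one of the $n-1$ polynomials $v_e$, $e\ni i$. This matching is a bijection, and comparing coefficients shows that the constants vanish. Consequently
$$v_{ij}\in\{u_e:e\ni i\}\cap\{u_e:e\ni j\}=\{u_{ij}\}.\qquad∎$$

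#### 6.2.3 Proof of Theorem 3

Fix a family $\Sigma$ with $\operatorname{flex}(\Sigma)<k(n-d+k)$, and a map $\tau$ from $\Sigma$ to subsets of $[n]$. Let $\mathcal B_{\Sigma,\tau}$ be the set of regular clouds $X$ for which there is an $n$-point cloud $Y$ such that:

- $X$ and $Y$ satisfy (6.1);
- for each $\sigma\in\Sigma$, the set $\tau(\sigma)$ is affinely independent in $Y$ and $R_{\tau(\sigma)}(Y)=R_\sigma(X)$;
- $u(Y)\ne u(X)$.

This set is definable. Suppose that it has nonempty interior. We can then choose $Y$ definably in terms of $X$, and this choice is analytic on some ball. On that ball, each $R_\sigma^2(X)$ with $\sigma\in\Sigma$ is a rational function of $v$. Hence $\delta\le\operatorname{flex}(\Sigma)$, and Proposition 11 gives $u(Y)=u(X)$, a contradiction.

Let $\mathcal Z$ be the union of the closures of the finitely many sets $\mathcal B_{\Sigma,\tau}$. It is closed, null and definable.

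Now let $X\in\mathcal G$, and let $Y$ have the same faces as $X$. The density face shows that $Y$ has $n$ points and satisfies (6.1) after relabelling. Since $X$ is regular, each of its critical radii is a jump of the Euler curve, by Lemma 1(ii) and (iii). By Lemma 1(i), each positive one is the circumradius of an affinely independent subset of $Y$. Since $X\notin\mathcal Z$, we get $u(Y)=u(X)$, and the clouds are congruent. ∎

#### 6.2.4 Proof of Corollary 4

By Lemma 1(iv) and Lemma 9, every regular cloud satisfies
$$\operatorname{flex}(X)\le N-(n-1)=(d-1)(n-1)-\tbinom d2<(d-1)(n-1).$$
This is (3.1) for $k=d-1$. ∎

#### 6.2.5 Proof of Proposition 5

Start from $n$ collinear points with unit spacing. For them,
$$n\big(\hat p_l(x_{i+1})-\hat p_l(x_i)\big)=e^{-a_li^2}-e^{-a_l(n-i)^2}.$$
This is positive for $i<n/2$ and negative for $i>n/2$. So for all nearby clouds, each sequence $(\hat p_l(x_i))_i$ is unimodal. Whenever $i<h<j$, we then have $f_l(x_h)\le\max(f_l(x_i),f_l(x_j))$, and $x_h$ lies inside the ball with diameter $x_ix_j$.

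Thus all simplices with smallest index $i$ and largest index $j$ enter together. For $j\ge i+2$, pair them by adding or removing $i+1$. Removing these pairs in order of decreasing $j-i$, and then of decreasing dimension, collapses each complex onto its intersection with the path $1,2,\dots,n$. The inclusion of the filtered path therefore induces isomorphisms of persistence modules.

These modules depend only on the $kn$ values $f_l(x_i)$ and on the $n-1$ edge lengths of the path. Our assumptions give $kn+n-1<N$. At almost every cloud, this analytic map has locally constant rank. Its fibre then has dimension greater than $\binom{d+1}2$, so it contains non-congruent clouds. ∎

#### 6.2.6 Proof of Theorem 6

Let $X\in\mathcal G$, and let $Y$ be an $n$-point cloud not congruent to $X$. Their profiles differ by Theorem 3. Collecting terms in (2.1), we can write $\psi_X-\psi_Y$ as a nonempty sum $\sum_jc_j\bar\kappa(\xi\cdot t_j)$, with distinct $t_j$ and nonzero $c_j$.

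Choose $\xi$ so that the positive numbers $\xi\cdot t_j$ are distinct. Along $\lambda\xi$ with $\lambda\to\infty$, the term with the smallest one dominates. So the analytic function $\psi_X-\psi_Y$ is not identically zero, and its zero set has dimension at most $m-1$. This zero set depends definably on $(u(X),u(Y))$.

We conclude with the dimension argument of Sontag (2002); see also Amir et al. (2023). For fixed $X$, consider the tuples $(u(Y),\xi_1,\dots,\xi_s)$ with $Y$ not congruent to $X$ and every $\xi_j$ in the zero set. They form a set of dimension at most $N+s(m-1)$. For $s=N+1$ this is less than $sm$, so its projection to the space of $(\xi_1,\dots,\xi_s)$ is null. Fubini's theorem gives (i).

Letting $u(X)$ vary as well replaces $N$ by $2N$, which gives (ii). For (iii), the descriptor is definable, hence analytic and of locally constant rank less than $N$ almost everywhere. We finish as in Section 6.2.5. ∎

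### 6.3 Proof of Theorem 7

On a connected component of $\mathcal G$, let $\Phi$ list the values $f_l(x_i)$ and the critical radii. This map is analytic and invariant under isometries. Its generic rank is $N$, since otherwise the constant rank theorem would give non-congruent clouds with the same faces. Hence, for almost every $X\in\mathcal G$, the rank at $X$ is $N$. By (E), we may also assume that the values $f_l(x_1),\dots,f_l(x_n)$ are distinct for each $l$.

Suppose that the inequality fails along a sequence $Y_j$, with ratio tending to infinity. As $\Delta\le M$, we have $\|\chi_X-\chi_{Y_j}\|_{1,M}\to0$. After translating and passing to a subsequence, $Y_j$ converges to a tuple $Y$.

The grades $t(\sigma)$ are continuous on all tuples, including those with repeated points. So the function $\chi_Y$ defined by (2.1) equals $\chi_X$ almost everywhere on $[-M,M]^m$. By right-continuity the two faces agree. The value of the Euler curve at $0$ shows that $Y$ has $n$ distinct points, and Theorem 3 shows that $Y$ is congruent to $X$.

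After relabelling and applying isometries, we may assume that $Y_j\to X$ within an $N$-dimensional slice transverse to the isometry orbit of $X$. On this slice $\Phi$ is an immersion at $X$. For large $j$, therefore,
$$\Delta(X,Y_j)\le C\,|\Phi(X)-\Phi(Y_j)|.$$

For large $j$, the integral of $|\chi_X-\chi_{Y_j}|$ over $[0,M]\times[1,2]^k$ equals $\sum_{\sigma\text{ critical}}|R_\sigma(X)-R_\sigma(Y_j)|$. Next, fix $r_0>0$ smaller than half the least distance in $X$. The integral over $r\in[0,r_0]$ and $t_l\in[0,1]$, with the other coordinates in $[1,2]$, equals $r_0$ times the total displacement of the values of $f_l$. Thus $|\Phi(X)-\Phi(Y_j)|\le C'\|\chi_X-\chi_{Y_j}\|_{1,M}$, a contradiction. ∎

### 6.4 Proofs of statistical results

We use a standard law of large numbers for local patterns, in the spirit of Penrose and Yukich (2003). For $x\in X_n$, translate $x$ to the origin and rescale so that its $(K+1)$-st nearest neighbour is at distance one. The resulting positions of its $K$ nearest neighbours form the *pattern* $\Pi(x)$.

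**Lemma 12.** *Let $H$ be a bounded measurable symmetric function of $K$ points in the unit ball. Let $\mu$ be its mean at independent uniform points. For every $\varepsilon>0$ there is $c>0$, independent of $g$, such that for all large $n$,*
$$\mathbb P\Big(\Big|\frac1n\sum_{x\in X_n}H(\Pi(x))-\mu\Big|>\varepsilon\Big)\le e^{-cn}.$$

*Proof.* Condition on a sample point $x$ and on the distance $s$ to its $(K+1)$-st neighbour. The $K$ nearest neighbours, taken in random order, are independent with density proportional to $g$ on $B(x,s)$. If $x$ is a Lebesgue point with $g(x)>0$, then $s\to0$ in probability, and the rescaled density tends in $L^1$ to the uniform one. By dominated convergence, the expected average tends to $\mu$.

Almost surely, a point is among the $K+1$ nearest neighbours of at most $C_d(K+1)$ others (Stone, 1977). Resampling one point therefore changes the sum by a bounded amount. The inequality of McDiarmid (1989) finishes the proof. ∎

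#### 6.4.1 Proof of Theorem 8(iii)

Call $y$ *lower* than $x$ if its last coordinate is smaller. Among the $K$ nearest neighbours of $x$, keep the $d$ nearest lower ones, or all lower ones if there are fewer. Join $x$ to such a point $y$ when the closed ball with diameter $xy$ contains no third point.

The number of edges drawn from $x$ is a function $H_K(\Pi(x))\le d$. The resulting graph consists of critical edges and satisfies the hypothesis of Lemma 9. Therefore
$$\operatorname{flex}(X_n)\le dn-\sum_xH_K(\Pi(x)).\tag{6.4}$$

The pattern of the origin in a unit Poisson process consists of independent uniform points. So as $K\to\infty$, the mean of $H_K$ increases to the mean $\mu_\infty$ of the same count for the $d$ nearest lower points of that process.

Let $y$ be the $j$-th nearest lower point, and let $\nu$ be the volume of a half-ball of radius $|y|$. Then $\mathbb E\nu=j$, and $\nu$ is independent of the direction of $y$. The ball with diameter $0y$ has volume $2^{1-d}\nu$. Let $\alpha$ be the mean fraction of this ball that lies in the lower half-space. Since its centre lies there, $\alpha>1/2$.

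Given $y$, the $j-1$ earlier lower points are uniform in the lower half-ball. The upper points form an independent Poisson process. The expected number of other points in the ball with diameter $0y$ is thus
$$2^{1-d}\big((j-1)\alpha+j(1-\alpha)\big)=2^{1-d}(j-\alpha).$$
By Markov's inequality, summed over $j\le d$,
$$d-\mu_\infty\le\gamma_d:=2^{-d}d\,(d+1-2\alpha).$$

For $d\ne3$, we have $\gamma_d<d^2/2^d\le1$. For $d=3$, the depth $h$ of the centre, divided by the radius, is uniform on $[0,1]$. So
$$\alpha=\int_0^1\Big(\frac12+\frac{3h-h^3}4\Big)dh=\frac{13}{16},\qquad\gamma_3=\frac{57}{64}<1.$$

Fix $\gamma\in(\gamma_d,1)$ and take $K$ large. By (6.4) and Lemma 12, for large $n$ we have
$$\operatorname{flex}(X_n)\le\gamma n<n-d+1$$
outside an event of exponentially small probability. This is (3.1) for $k=1$. Since $X_n$ has a density, it is almost surely regular and outside $\mathcal Z$. ∎

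#### 6.4.2 Proof of Theorem 8(i) and (ii)

We construct a local pattern in which five points can move without affecting the rest of the cloud.

*The five points.* In a coordinate plane, let $S$ consist of
$$A=(-1,0),\quad B=(1,0),\quad C=(0,2),\quad D=(0,-\tfrac34),\quad F=(1,4).$$
The open balls with diameters $AB$ and $CD$ contain $D$ and $A$, respectively. Those with diameters $AF$, $BF$ and $DF$ contain $C$. The other five closed diametral balls contain no third point. The only acute triangle is $ABC$. Its closed circumball, of centre $(0,\frac34)$ and radius $\frac54$, contains neither $D$ nor $F$.

Hence all critical points of $S$ are nondegenerate, and the critical simplices of positive dimension are
$$AC,\quad BC,\quad AD,\quad BD,\quad CF,\quad ABC.\tag{6.5}$$
Note that $|AC|=|BC|=|CF|>|AD|=|BD|$.

*Shielding.* Let $Z\ni0$ and $T$ be finite sets, and replace the point $0$ of $Z$ by $\eta T$. Call a critical point *mixed* if it has nearest points in both $\eta T$ and $Z\setminus\{0\}$. As $\eta\to0$, mixed critical points accumulate only at nonzero critical points $c$ of $Z$ with $0\in\sigma(c)$. Along a convergent sequence, their nearest points outside $\eta T$ eventually lie in $\sigma(c)$. Their nearest points $\eta s$ eventually maximize $s\cdot c$ over $s\in T$, as one sees by expanding squared distances to first order in $\eta$.

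We apply this twice. Let $w$ be the unit vector $(0,1)$ of the plane of $S$.

First take $Z=\{0,\pm w\}$ and $T=S$. For small $\eta$, the mixed critical points of $T'=\{\pm w\}\cup\eta S$ are exactly the midpoints of the two critical edges
$$\{-w,\eta D\},\qquad\{\eta F,w\}.\tag{6.6}$$

Next let $Z$ consist of $0$ and the vertices of a simplex containing $0$ in its interior. Rotate it so that none of its nonzero critical points is orthogonal to $w$. Fix $\eta$ so small that, for each such critical point $c$, the maximum of $s\cdot c$ over $T'$ is attained only at $w$ or $-w$. Replace $0$ by $\eta'T'$, with $\eta'$ small.

Call the resulting configuration $P_0$, and call the five copies of the points of $S$ *inner*. Apart from the inner points themselves, the only critical points with an inner nearest point are the eight nondegenerate ones coming from (6.5) and (6.6).

The inner points lie in the interior of the hull of $P_0$, so their Voronoi cells are bounded. Translate a point of $P_0$ to the origin. Then shrink $P_0$ so that it lies in $B(0,\frac12)$, together with every empty open ball that has an inner point on its boundary.

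By (P), there is a neighbourhood $\mathcal O$ of $P_0$ with the following property. In any cloud whose part in the open unit ball belongs to $\mathcal O$, the critical points with an inner nearest point have the same description.

*Moving the inner points.* Let $X$ be such a cloud, and assume it is regular. Move its inner points continuously within $\mathcal O$, keeping all other points fixed.

The critical points with no inner nearest point do not change. They are the critical points of the fixed part whose closed empty ball avoids the inner points. For one to appear or disappear, an inner point would have to touch this ball while the open ball is empty. That would give a critical point with an inner nearest point and at least two other nearest points that are not inner. The list (6.5)–(6.6) excludes this. So all critical points stay nondegenerate, and only the eight listed radii can vary.

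At $P_0$, these eight radii have independent differentials with respect to the inner points. Indeed, $\partial R_{ABC}^2/\partial u_{AB}=\lambda_A\lambda_B>0$, where the $\lambda$'s are the barycentric coordinates of the circumcentre. We may therefore replace $R_{ABC}$ by $|AB|$. Order the points as $-w,w,D,A,B,C,F$. Each inner point has at most two earlier neighbours, in independent directions, so the argument of Lemma 9 applies.

We can thus take $\mathcal O$ to be a small cube centred at $P_0$, in local coordinates that include the eight radii and the coordinates of the non-inner points. There are $5d-8\ge2$ further coordinates. By Lemma 12, outside an event of exponentially small probability, some pattern of $X_n$, together with its origin, belongs to $\mathcal O$. Fix such a pattern, and assume that $X_n$ is regular.

*Proof of (ii).* Vary one of the further coordinates. All critical radii stay constant. Births and deaths occur only at critical radii (Grove, 1993), and the diagrams vary continuously (Cohen-Steiner et al., 2007). Hence the diagrams are constant. The fixed points affinely span $\mathbb R^d$, so some pairwise distance takes infinitely many values along this motion. The motion therefore contains clouds not congruent to $X_n$.

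*Proof of (i).* Say that $|AC|>|BC|$; the other case is identical. Exchange the coordinates $R_{AC}$ and $R_{CF}$. This preserves the cube $\mathcal O$, because these coordinates agree at $P_0$. Both simplices are edges, so the Euler curve is unchanged by Lemma 1(ii).

By Lemma 1(iv), the minimum spanning tree of the inner points consists of the five edges in (6.5), except the longest edge of the cycle $ACBD$. Before the exchange, the omitted length is $|AC|$. After it, the omitted length is the original value of $\max(|BC|,|CF|)$. These differ by regularity, so the degree-zero diagram of the inner points changes.

Since $\eta$ is small, the inner points all merge with each other before they meet any other point, both before and after the exchange. Up to that radius, the number of components of the cloud is the sum of the contributions of the inner points and of the fixed points. Hence the degree-zero diagram of the whole cloud changes too. ∎
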